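# The Price of Source Selection in Active Nonparametric Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential two-sample testing when one of $K$ heterogeneous sources can be sampled in each time slot. A level-$\alpha$ test needs at least $L/I^*$ pairs on average, where $L=\log(1/\alpha)$ and $I^*$ is twice the largest Jensen–Shannon divergence among the sources. We determine how closely this Chernoff bound can be approached when neither the best source nor its witness function is known.

Let the witnesses be $\beta$-Hölder on $[0,1]^d$ with $\beta\le1$, let the pooled distributions be arbitrary, and put $s=\beta/d$. For all $2\le K\le L$, the minimax excess over Chernoff's bound is, up to logarithmic factors,

$$L^{\frac1{1+2s}}+L\Big(\frac KL\Big)^{\nu(s)},\qquad 
\nu(s)=\begin{cases}\frac{2s(1+2s)}{1+2s+4s^2},& s\le \frac14,\\[2pt] \frac{1+2s}{3+2s},&\frac14\le s\le\frac12,\\[2pt] \frac12,& s\ge\frac12.\end{cases}$$

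For fixed $K$ and unknown smoothness, we determine the whole Pareto frontier of excess exponents. In dimensions one and two, adaptation is free exactly down to $\beta=d/10$. The lower bounds hold for all tests. The upper bounds are attained by betting tests that need no gap between sources and that meet Chernoff's bound to first order under every alternative, smooth or not.

## I. Introduction

A decision-maker who can choose among data sources should spend most of its time on the most informative one. Chernoff [1] made this precise for parametric models: as $\alpha\to0$, an adaptive rule attains the expected stopping time of an oracle to first order.

Hsu and Shekhar [2] asked for a nonparametric counterpart. They combined two-sample testing by betting [3] with vanishing greedy exploration, ranking sources by the payoffs of witness functions learned online. Their bound on the expected stopping time holds up to a constant factor and requires a known lower bound on the gap between the two best sources.

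The first-order theory has since advanced. Sandoval, Waudby-Smith and Jordan [4] obtained exact constants for multi-armed betting over finite portfolios, and left the case of a learned witness open [4, Remark 2.7]. Ramdas [5] attained the optimal growth rate for one source with arbitrary distributions. Degenne and Serré [6] identified the first-order constant for active tests of general composite nulls.

However, a first-order limit at a fixed instance does not measure the cost of learning the witnesses or of finding the best source, since both are sublinear. Consider an A/B test over many user segments. Each segment that is tried needs its own classifier, and evidence is lost while that classifier is trained. A segment with a poor classifier may be uninformative, or it may only be slow to learn. How much exploration is then necessary, and what does it cost?

We answer these questions for Hölder witnesses, with no condition on the pooled distributions. First, we determine the minimax excess over Chernoff's bound, up to logarithms, jointly in the level, the number of sources and the smoothness. Second, we deduce for how many sources it is as good not to know the best one as to know it. Third, for a fixed number of sources, we characterize what one test can achieve when the smoothness is unknown. In particular, the parametric amount of exploration, about $\Delta^{-2}$ pairs for a source with gap $\Delta$, is insufficient whenever $\beta<d/4$.

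Our selection rule separates three tasks. With $m$ pairs and $s<1/4$:

- a witness can be *learned* to logarithmic loss $m^{-2s/(1+2s)}$;
- the divergence of the source can be *estimated* to accuracy $m^{-2s}$;
- divergence missed by that estimate can be *detected* down to $m^{-3s/(1+2s)}$.

We learn witnesses only in order to bet, and select sources using the two faster procedures.

Several ingredients have earlier origins. The betting payoff is from [5], [7], and the index rule follows the optimism principle [19]. Kong and Valiant [8] showed that learnability can be estimated faster than a predictor can be learned, and Foster, Krishnamurthy and Luo [9] used this for model selection in bandits. Products of neighbouring labels appear in residual variance estimation [10], and the rate $m^{-2s}$ in variance function estimation [11]. Our lower bounds adapt moment matching [12], the heavy–light construction of closeness testing [13], and the link between mutual information and redundancy [14]. Pareto frontiers for unknown smoothness are known in continuum-armed bandits [15], [16]. Bandits whose arms improve with training [17], [18] are also related, but there only rewards are observed.

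To our knowledge, these are the first matching bounds beyond first order for active testing with a nonparametric witness.

## II. Problem Formulation

Logarithms are natural and $[K]=\{1,\dots,K\}$. The constants $c,C$ may change from line to line and depend only on $d$ and $s$, and on $K$ when $K$ is declared fixed. We write $A\lesssim B$ if $A\le C(\log N)^CB$, where $N$ is the large parameter in use ($L$, $n$ or $m$).

### A. Statistical model and hypotheses

Source $k$ is a pair of unknown distributions $(P_k,Q_k)$ on $[0,1]^d$. Selecting it yields a fresh pair $(X,Y)\sim P_k\times Q_k$. An *instance* is a list of $K$ sources. The hypotheses are

$$H_0:\ P_k=Q_k\ \text{ for all }k,\qquad H_1:\ P_k\ne Q_k\ \text{ for some }k.$$

### B. Metric for distance measure

Let $\mu_k=(P_k+Q_k)/2$ be the pooled distribution. The *witness* $\eta_k$, with values in $[-1,1]$, is defined by $dP_k=(1+\eta_k)d\mu_k$ and $dQ_k=(1-\eta_k)d\mu_k$. The *information* of the source is twice its Jensen–Shannon divergence:

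$$I_k=\mathrm{KL}(P_k\|\mu_k)+\mathrm{KL}(Q_k\|\mu_k)=\int\phi(\eta_k)\,d\mu_k,$$

$$\phi(u)=(1+u)\log(1+u)+(1-u)\log(1-u)=\sum_{i\ge1}\frac{u^{2i}}{i(2i-1)}.$$

Thus $u^2\le\phi(u)\le\log4$. Put $I^*=\max_kI_k$ and $\Delta_k=I^*-I_k$.

**Assumption 1 (Smooth witness).** For $s\in(0,1/d]$ and $\beta=sd$, a source is *$s$-smooth* if its witness has a version satisfying

$$|\eta(x)|\le\tfrac12,\qquad|\eta(x)-\eta(y)|\le\|x-y\|_\infty^\beta .$$

Let $\mathcal M_K(s)$ be the set of instances with $K$ $s$-smooth sources and $I^*\ge1/128$. These classes shrink as $s$ grows. The pooled distributions may be discrete, continuous or singular, and sources may be tied. We use the exponents

$$\gamma=\min\{2s,\tfrac12\},\qquad\lambda=\max\{\tfrac1{1+2s},\tfrac12\},\qquad\nu=\frac\gamma{\gamma+\lambda}.$$

Then $\gamma+\lambda\ge1$, and $\nu$ is the function in the abstract.

### C. Source selection, stopping time, and performance measure

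**Definition 1 (Active test).** In slot $t$, a test selects a source $\delta_t$ using its past observations and internal randomness. It rejects $H_0$ at a stopping time $\tau$ of the resulting filtration $(F_t)$. It has level $\alpha$ if $\mathbb P(\tau<\infty)\le\alpha$ under every null instance.

Let $N_k$ be the number of pairs taken from source $k$ up to time $\tau$. The *excess* of a test on an alternative is

$$\mathrm{Exc}=I^*\,\mathbb E\tau-L=\sum_k\Delta_k\,\mathbb EN_k+\Big(\sum_kI_k\,\mathbb EN_k-L\Big),\tag{1}$$

where the second form applies when $\mathbb E\tau<\infty$. The first term is the cost of sampling inferior sources. The second is information that was collected but not turned into evidence. It is nonnegative by Lemma 4, which gives Chernoff's bound $\mathbb E\tau\ge L/I^*$. The minimax excess is

$$R^*(K,L,s)=\inf_{\text{level-}\alpha\text{ tests}}\ \sup_{\mathcal M_K(s)}\mathrm{Exc}.$$

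## III. Oracle Test

For a function $g$ with values in $[-1,1]$, define the payoff

$$e_g(x,y)=(1+g(x))(1-g(y))\in[0,4].$$

If $P_k=Q_k$, its mean is $1-(\int g\,dP_k)^2\le1$. Any average $e$ of such payoffs therefore has mean at most one under $\mu_k\times\mu_k$. The variational formula for relative entropy then gives

$$\mathbb E_{P_k\times Q_k}\log e\le I_k,\tag{2}$$

with equality for $e=e_{\eta_k}$.

The oracle always selects a best source $k$, multiplies its wealth by $e_{\eta_k}$, and stops when the wealth reaches $1/\alpha$. By Ville's inequality and Wald's identity, it has level $\alpha$ and excess at most $\log4$. Hence $R^*$ measures, up to an additive constant, the price of not knowing the instance.

## IV. Main Results

### A. Our proposed test

We first map the observations to $[0,1]$ along a Hilbert curve (Appendix A). Time is divided into epochs of lengths $n=2,4,8,\dots$. The wealth $W_t$ starts at one and is carried across epochs, while everything else is reset. We stop at

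$$\tau=\inf\{t:W_t\ge1/\alpha\}.$$

Fix an epoch of length $n$, and let $q=16\lceil\log n\rceil$.

**Betting.** Define a prior $\Pi$ on functions as follows. Choose $j$ uniformly from $\{0,\dots,\log_2n\}$, and give $g$ independent $\mathrm{Unif}[-1,1]$ values on the $2^j$ dyadic intervals of length $2^{-j}$. A *bettor* that has seen $m$ pairs holds

$$\int\prod_{i\le m}e_g(X_i,Y_i)\,d\Pi(g).$$

Each source has its own bettor. In each slot, the wealth is multiplied by the factor by which the acting bettor's holding changes.

**Estimating the information.** Suppose a source has supplied $m$ pairs in this epoch and $b=\lfloor m/(q+2)\rfloor\ge1$. A fair coin turns pair $i$ into a labelled point $(Z_i,\sigma_i)$, equal to $(X_i,+1)$ or $(Y_i,-1)$. Thus $Z_i\sim\mu$ and $\mathbb E[\sigma_i\mid Z_i]=\eta(Z_i)$.

Sort the first $b(q+1)-1$ points, breaking ties by independent uniform marks. Use every $(q+1)$-th point as a divider. This gives $b$ blocks, each containing $q$ points. List the points of block $B$ in order of arrival as $(Z_{B,i},\sigma_{B,i})_{i\le q}$, and set

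$$\hat\phi_B=\sum_{i=1}^{q/2}\frac{\sigma_{B,1}\cdots\sigma_{B,2i}}{i(2i-1)}.$$

Assign to each of the next $b$ labelled points the value $\hat\phi_B$ of the block in which it falls. Let $\hat I$ be the average of these $b$ values, and put $\omega=\sqrt{q/b}$.

**Detecting finer structure.** Write $z\sim_jz'$ if $z$ and $z'$ lie in the same dyadic interval of length $2^{-j}$. Define

$$\hat V_j=\frac1b\sum_B(\sigma_{B,1}-\sigma_{B,3})(\sigma_{B,2}-\sigma_{B,4})\,\mathbf 1\{Z_{B,1}\sim_jZ_{B,2}\},$$

$$V=4\omega+\max_{0\le j\le2\log_2n}(\hat V_j)_+.$$

**Selection.** The index of a source is $U=\hat I+16\omega+h$, with $U=\infty$ if $b=0$. In each slot we select a source with the largest index. If it has already supplied $\bar m$ pairs, we *commit*: we start a fresh bettor and use that source for the rest of the epoch. There are two choices of the bonus $h$ and the cap $\bar m$.

- **Design A (known $s$).** Take $h=43\,b^{-\gamma}$ and $\bar m=(q+2)\bar b$, where $\bar b=\lceil(n/K)^{1/(\gamma+\lambda)}\rceil$.
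- **Design B (unknown $s$).** Fix $\rho\in[\frac12,\frac23]$. Take $\bar m=n$, so that the test never commits, and
$$h=\min\{2,\ n^\rho(V/b)^{2/3}\}\,\mathbf 1\{V/b>q^2/n\}.$$

Neither the selection rule nor the bets depend on $\alpha$.

### B. Main theorems

Three lemmas, proved in Appendix B, drive the upper bounds. For a given source and $b$, let $\bar\eta$ equal the $\mu$-average of $\eta$ on each block. The information that the blocks miss is

$$\Gamma=I-\int\phi(\bar\eta)\,d\mu\in[0,\log4].$$

**Lemma 1 (Estimation and detection).** Let $K\le n$. With probability at least $1-C/n$, the following hold for every source and every possible $b\ge1$.

(a) Every block has mass at most $2/b$, and $I-\Gamma-2/q-4\omega\le\hat I\le I+4\omega$.

(b) If the source is $s$-smooth, then $\hat I\ge I-\Gamma-5\omega$, $\ \Gamma\le43\,b^{-\gamma}$, and $V\le12\sqrt q\,b^{-\gamma}$.

(c) If moreover $s<1/4$, then $\Gamma\le C(V/b)^{2s/(1+2s)}$.

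Part (c) controls the bias of $\hat I$ by a statistic that is computed without knowing $s$.

**Lemma 2 (Cost of learning).** Suppose a fresh bettor receives an adaptively chosen number $N\le m\le n$ of pairs from one source. Let $\eta_j$ be the $\mu$-average of $\eta$ on the dyadic intervals of length $2^{-j}$, where $2^j\le n$. The bettor's expected log-holding is at least

$$I\,\mathbb EN-m\Big(I-\int\phi(\eta_j)\,d\mu\Big)-C2^j\log n.$$

For an $s$-smooth source, it is at least $I\,\mathbb EN-Cm^{1/(1+2s)}\log n$.

Let $r(n)$ be $nI^*$ minus the expected increase of $\log W$ over a complete epoch of length $n$.

**Lemma 3 (From epochs to stopping times).** For every integer $t_0\ge1$, the time $\tau'=\min\{\tau,t_0\}$ satisfies

$$I^*\,\mathbb E\tau'\le L+\log4+\mathbb E\sum_{i\ge1:\ 2^i\le2\tau'}r(2^i).$$

The first theorem needs no smoothness. Its constant is the one indicated by the first-order theory [5], [6].

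**Theorem 1 (Arbitrary distributions).** Both designs satisfy the following.

- *Level-$\alpha$ property:* $\mathbb P(\tau<\infty)\le\alpha$ under every null instance.
- *Power-one property:* $\mathbb E\tau<\infty$ under every alternative.
- *Expected stopping time:* $\mathbb E\tau/L\to1/I^*$ as $\alpha\to0$, under every alternative.

The next two theorems are the main results.

**Theorem 2 (Minimax excess).** Let $s\in(0,1/d]$. For all $L\ge L_0(d,s)$ and $2\le K\le L$,

$$L^{\frac1{1+2s}}+K^\nu L^{1-\nu}\ \lesssim\ R^*(K,L,s)\ \lesssim\ L^{\frac1{1+2s}}+K^\nu L^{1-\nu}.$$

Design A attains the upper bound. For $K=1$, the same statement holds without the term $K^\nu L^{1-\nu}$.

The first term is the cost of learning one witness. The second comes from a trade-off. Trying every source for $m$ slots loses about $Km^\lambda$ in evidence, and committing afterwards loses about $Lm^{-\gamma}$. For $s<1/2$, the former loss arises even when all sources are equally informative. This is why the test must commit rather than keep alternating among good sources.

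For a family of level-$\alpha$ tests and fixed $K$, define the *exponent profile*

$$\theta(s)=\limsup_{\alpha\to0}\frac{\log\sup_{\mathcal M_K(s)}\mathrm{Exc}}{\log L},\qquad s\in(0,1/d].$$

If $s$ is known and $K\ge2$, Theorem 2 shows that the best exponent is $\theta^*(s)=\max\{\frac12,\frac1{1+2s}\}$. Put

$$\theta_\rho(s)=\max\Big\{\rho,\ \frac1{1+2s},\ 1-\frac{3\rho s}{1-s}\Big\}.$$

The last entry is redundant for $s\ge1/4$ and is omitted there.

**Theorem 3 (Unknown smoothness).** Fix $K\ge2$.

- *Achievability:* For each $\rho\in[\frac12,\frac23]$, Design B satisfies $\sup_{\mathcal M_K(s)}\mathrm{Exc}\lesssim L^{\theta_\rho(s)}$ for every $s\in(0,1/d]$.
- *Converse:* For every family of level-$\alpha$ tests, there is a $\rho\in[\frac12,\frac23]$ such that $\theta(s)\ge\theta_\rho(s)$ for every $s\in(0,1/d]$.

**Corollary 1 (Gain of adaptivity).** Let $K=\lceil L^\kappa\rceil$ with $0<\kappa<1$.

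(a) Design A has $\mathbb E\tau=(1+o(1))L/I^*$ uniformly on $\mathcal M_K(s)$. Every level-$\alpha$ test that samples the sources in turn has $\mathbb E\tau\ge KL/\sum_kI_k-K$.

(b) For $s\le1/2$, the minimax excess has the same exponent as when a best source is revealed in advance if and only if
$$\kappa\le\frac{\min\{2s,\,1-2s\}}{(1+2s)^2}.$$

**Corollary 2 (Necessary exploration).** Fix $K\ge2$.

(a) For $d\le2$, one family of tests can attain $\theta^*(\beta/d)$ for all $\beta\in[\beta_0,1]$ if and only if $\beta_0\ge d/10$.

(b) In any dimension, suppose a family of level-$\alpha$ tests satisfies $\mathbb EN_k\le\Delta_k^{-2}L^{o(1)}$ for all inferior sources, uniformly on $\mathcal M_K(1/d)$. Then $\theta(s)\ge1$ for every $s<1/4$.

## V. Conclusion

We determined, up to logarithmic factors, the minimax cost of not knowing the best source and its witness. For a fixed number of sources, we also determined the Pareto frontier under unknown smoothness. Both results rest on the fact that a source can be evaluated faster than its witness can be learned.

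The sharp rates assume $\beta\le1$, bounded likelihood ratios, and $I^*$ bounded away from zero. We have not determined the logarithmic factors, the rates for higher smoothness, or the adaptation frontier when $K$ grows with $L$.

## VI. Appendix

Appendix A completes the description of the test, and Appendix B proves Lemmas 1–3. Appendices C–F prove the theorems and corollaries. Appendix G contains the constructions and technical lemmas for the lower bounds.

### A. Proposed test

The Hilbert curve $H:[0,1]\to[0,1]^d$ is a continuous surjection that maps consecutive dyadic intervals of length $2^{-dj}$ onto adjacent cubes of side $2^{-j}$ [21]. Hence $\|H(z)-H(z')\|_\infty\le4|z-z'|^{1/d}$.

We replace each observation $x$ by $\min H^{-1}(\{x\})$. This Borel injection preserves the hypotheses and each $I_k$. The new witness is $\eta\circ H$, which we again call $\eta$. For an $s$-smooth source,

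$$|\eta(z)-\eta(z')|\le4|z-z'|^s.\tag{3}$$

Since $\phi''\le8/3$ on $[-\frac12,\frac12]$, every conditional expectation $\tilde\eta$ of such a witness satisfies

$$0\le I-\int\phi(\tilde\eta)\,d\mu\le\frac43\int(\eta-\tilde\eta)^2d\mu.\tag{4}$$

The marks take care of atoms. If $Z$ has mark $u$, then $T=\mu([0,Z))+u\,\mu(\{Z\})$ is uniform on $[0,1]$, and $Z$ is a nondecreasing function of $T$. Sorting marked points is almost surely the same as sorting their values of $T$. So blocks are intervals in $T$, and $\mu(B)$ denotes the length of that interval. Writing $|B|$ for the diameter of the set of $Z$-values in $B$, we have $\sum_B|B|\le1$.

For the analysis, we draw $n$ pairs from each source, with their coins and marks, at the start of the epoch and reveal them on request. The statistics are then defined for all possible $b$.

### B. Proof of lemmas in the paper

#### 1) Proof of Lemma 1

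Fix a source and $b$.

*The good event.* The mass of a block is distributed as the $(q+1)$-th smallest of $b(q+1)-1$ uniform variables. The bound $2/b$ is trivial for $b\le2$. For $b\ge3$,

$$\mathbb P(\mu(B)>2/b)=\mathbb P\big(\mathrm{Bin}(b(q+1)-1,\,2/b)\le q\big)\le e^{-q/4}\le n^{-4},$$

because the binomial mean is at least $2q$.

Condition on the dividers, and suppose all masses are at most $2/b$. The points of block $B$ are i.i.d. from the law of a labelled point conditioned on $B$, independently across blocks. Thus $|\hat\phi_B|\le\log4$, and its mean is the value of $\phi_q(\bar\eta)$ on $B$, where $\phi_q$ is the series for $\phi$ truncated after $q/2$ terms.

Since $\sum_B\mu(B)^2\le2/b$, Hoeffding's inequality gives

$$\Big|\sum_B\mu(B)\hat\phi_B-\int\phi_q(\bar\eta)\,d\mu\Big|\le2\omega$$

except with probability $2e^{-4q/9}$. Applied to the next $b$ points, it gives $|\hat I-\sum_B\mu(B)\hat\phi_B|\le2\omega$ except with probability $2e^{-8q/9}$.

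Let $v_j$ be the conditional mean of $\hat V_j$. Its summands lie in $[-4,4]$, so $|\hat V_j-v_j|\le4\omega$ except with probability $2e^{-q/2}$. A union bound over sources, values of $b$, blocks and levels has total at most $C/n$. We now work on the event that all these bounds hold.

*Part (a).* This follows from $0\le\phi-\phi_q\le2/q$ and $\Gamma\ge0$.

*Part (b).* On $[-\frac12,\frac12]$ we have $\phi-\phi_q\le2^{-q}\log4\le\omega$, which gives the first claim. By (3) and concavity,

$$D:=\int(\eta-\bar\eta)^2d\mu\le\frac2b\sum_B16|B|^\gamma\le32\,b^{-\gamma}.$$

Then (4) gives $\Gamma\le43\,b^{-\gamma}$.

Call the intersection of a block with a dyadic interval of length $2^{-j}$ a *level-$j$ piece*. For a piece $E$ of positive mass, let $\zeta_E$ be the average of $\eta-\bar\eta$ on $E$. Integrating out the third and fourth labels in $\hat V_j$ gives

$$v_j=\frac1b\sum_B\ \sum_{E\subseteq B}\Big(\frac{\mu(E)}{\mu(B)}\Big)^2\zeta_E^2,\tag{5}$$

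where $E$ ranges over level-$j$ pieces. Hence $0\le v_j\le b^{-1}\sum_B16|B|^\gamma\le16\,b^{-\gamma}$. Since $q\ge16$,

$$\max_jv_j\le V\le8\omega+16\,b^{-\gamma}\le12\sqrt q\,b^{-\gamma}.$$

*Part (c).* Put $x=V/b$. By (5) and the mass bound, $\sum_E\mu(E)^2\zeta_E^2\le4x$ at every level $j\le2\log_2n$.

Let $D_j=\sum_E\mu(E)\zeta_E^2$, summed over level-$j$ pieces. Then $D_0=0$, and $D-D_j\le16\cdot2^{-2js}$ by (3). If $E'$ denotes the level-$(j-1)$ piece containing $E$, then

$$D_j-D_{j-1}=\sum_E\mu(E)\,\zeta_E\,(\zeta_E-\zeta_{E'}).$$

Each of the $2^{j-1}$ new dyadic endpoints splits at most one piece, so at most $2^j$ terms are nonzero. Each has $|\zeta_E-\zeta_{E'}|\le8\cdot2^{-js}$. The Cauchy–Schwarz inequality gives

$$D_j-D_{j-1}\le16\sqrt x\;2^{j(1/2-s)}.$$

Summing this geometric sequence,

$$D\le C\sqrt x\;2^{j(1/2-s)}+16\cdot2^{-2js}.$$

If $x\ge1$, the claim is trivial. Otherwise choose $j$ with $2^j\le x^{-1/(1+2s)}<2^{j+1}$. This level is allowed because $x\ge4\omega/b\ge n^{-2}$. Both terms are then at most $Cx^{2s/(1+2s)}$, and (4) completes the proof. ∎

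#### 2) Proof of Lemma 2

We use the shrinking argument of [20]. Consider the functions $(1-1/n)\eta_j+g/n$, where $g$ is a level-$j$ step function with values in $[-1,1]$. They have prior mass at least $n^{-2^j}/(1+\log_2n)$, and each has payoff at least $(1-1/n)^2e_{\eta_j}$. Since $(1-1/n)^{2n}\ge1/16$, the log-holding is pathwise at least

$$\sum_{i\le N}\log e_{\eta_j}(X_i,Y_i)-C2^j\log n.$$

By Wald's identity, the sum has mean $\mathbb EN\int\phi(\eta_j)\,d\mu$. This proves the first claim. For the second, use (3) and (4) with $2^j\le m^{1/(1+2s)}<2^{j+1}$. ∎

The same argument, with the zero function in place of $\eta_j$, shows that a log-holding is always at least $-C\log n$.

#### 3) Proof of Lemma 3

Let the procedure run forever, and put $G_t=\mathbb E[\log(W_t/W_{t-1})\mid F_{t-1}]$. The factor $W_t/W_{t-1}$ is a predictable average of payoffs $e_g$. It is therefore at most $4$, and $G_t\le I^*$ by (2). Optional stopping gives

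$$I^*\mathbb E\tau'=\mathbb E\log W_{\tau'}+\mathbb E\sum_{t\le\tau'}(I^*-G_t),\qquad\log W_{\tau'}\le L+\log4.$$

The summands are nonnegative, so we may extend the sum to the end of the epoch containing $\tau'$. The epoch of length $2^i$ starts in slot $2^i-1$. Its summands are independent of the event $\{\tau'\ge2^i-1\}$ and have total mean $r(2^i)\ge0$. That event implies $2^i\le2\tau'$. ∎

### C. Proof of Theorem 1

Under $H_0$, the process $W_t$ is a nonnegative supermartingale. Ville's inequality gives the level.

We will use the following observation three times. Suppose the event of Lemma 1 holds and every index satisfies $U_k\ge I_k-\varepsilon_0$. When a source $k$ with $b\ge1$ is selected,

$$I^*-\varepsilon_0\le U_k\le I_k+20\omega+h,$$

and therefore

$$\Delta_k\le\varepsilon_0+20\omega+h.\tag{6}$$

Before commitment, each source is selected at most $q+2$ times for each value of $b$. After commitment, (6) applies with $b=\bar b$. The slots with $b=0$ contribute at most $CKq$ to $\sum_t\Delta_{\delta_t}$. The failure of Lemma 1 contributes at most $C$ to the mean of that sum.

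Now fix an alternative and $\varepsilon>0$. In the coordinate $T$, averaging over blocks is an $L^1$ contraction. For continuous functions it converges uniformly as the largest block shrinks. Continuous functions are dense in $L^1$ and $\phi$ is uniformly continuous, so there is a $b_0$ such that $\Gamma\le\varepsilon$ whenever all blocks have mass at most $2/b_0$.

For large $n$, Lemma 1(a) then gives $U_k\ge I_k-2\varepsilon$ when $b\ge b_0$. The same holds for $b<b_0$, because $|\hat I|\le\log4$ and $\omega\to\infty$.

For $b\ge8n/q^2$, the quantity $20\omega+h$ tends to zero uniformly. Indeed, in Design B we then have $V\le8$, and so $h=0$. Only $o(n)$ slots before commitment have smaller $b$. In Design A, $20\omega+h$ also tends to zero at $b=\bar b$. Hence (6) gives $\mathbb E\sum_t\Delta_{\delta_t}\le2\varepsilon n+o(n)$.

At most $K+1$ bettors are used, and $\int\phi(\eta_j)\,d\mu\to I$ by martingale convergence. Lemma 2 with a large fixed $j$ bounds their total loss by $\varepsilon n+o(n)$. As $\varepsilon$ is arbitrary, $r(n)=o(n)$.

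Lemma 3 now gives $(I^*-\varepsilon)\mathbb E\tau'\le L+C_\varepsilon$, where $C_\varepsilon$ depends on the instance but not on $\alpha$ or $t_0$. Letting $t_0\to\infty$ proves that $\mathbb E\tau<\infty$ and $\limsup\mathbb E\tau/L\le1/I^*$. Lemma 4 gives the reverse inequality. ∎

### D. Proof of Theorem 2

#### 1) Upper bound

Let $\Psi(n)=n^{1/(1+2s)}+K^\nu n^{1-\nu}$. We first show that $r(n)\lesssim\Psi(n)$ on $\mathcal M_K(s)$.

If $n<K$, at most $n$ bettors act, so $r(n)\le Cn\log n\lesssim K^\nu n^{1-\nu}$.

If $n\ge K$, Lemma 1(b) gives (6) with $\varepsilon_0=0$, and $20\omega+h\lesssim b^{-\gamma}$. Therefore

$$\mathbb E\sum_t\Delta_{\delta_t}\lesssim K\bar b^{\,1-\gamma}+n\bar b^{-\gamma}.$$

Apply Lemma 2 to the $K$ initial bettors and, conditionally on the past, to the bettor started at commitment. Their total loss is $\lesssim K\bar b^{\,1/(1+2s)}+n^{1/(1+2s)}$. Both $1-\gamma$ and $1/(1+2s)$ are at most $\lambda$, so

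$$r(n)\lesssim n^{1/(1+2s)}+K\bar b^{\lambda}+n\bar b^{-\gamma}\lesssim\Psi(n).$$

We now pass to the stopping time. The sum in Lemma 3 is at most $C\Psi(\tau')\log^C(2\tau')$. For $0<a<1$, the function $(t+t_1)^a\log^C(t+t_1)$ is concave on $t\ge0$ if the constant $t_1$ is large enough.

Write $\mathbb E\tau+t_1=yL$. Theorem 1 shows that $y$ is finite, and Chernoff's bound gives $y\ge1/\log4$. By Lemma 3 and Jensen's inequality,

$$\frac{yL-t_1}{128}-L\le\mathrm{Exc}\le Cy^a\,\Psi(L)\log^C(yL),\tag{7}$$

where $a<1$ is the largest exponent of $n$ in $\Psi$. Since $\Psi(L)\le2L$, this forces $y\le C(\log L)^C$. Substituting back gives $\mathrm{Exc}\lesssim\Psi(L)$.

For $K=1$ there is no selection loss, and the argument applies with $\Psi(n)=n^{1/(1+2s)}$.

#### 2) Lower bound

We use the constructions of Appendix G. Fix a level-$\alpha$ test, and let $R$ be its worst excess on $\mathcal M_K(s)$. We may assume $R<\infty$.

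*Learning one witness.* Let $m=\lfloor L/2\rfloor$. Make all $K$ sources identical, with one common learning array for $m$ and a flat second array. By Lemma 4, $\mathbb P(\tau>m)\ge7/8$. Apply Lemma 5 to the first $m$ pairs observed, and then Lemma 4. This gives

$$R\ge M_1/32\ge cL^{1/(1+2s)}.$$

For the second term, let $K\ge2$ and set

$$m=\max\big\{m_0,\ \lfloor\tfrac14(L/K)^{1/(\gamma+\lambda)}\rfloor\big\}.$$

Then $m\le L/4$ for large $L$. Both $Km^\lambda$ and $Lm^{-\gamma}$ are within constant factors of $K^\nu L^{1-\nu}$.

*The case $s<1/2$.* Take the hidden pair of Lemma 6(b) if $s<1/4$, and that of Lemma 6(a) otherwise. In either case, make the first array a learning array for $m$. The pair has $\Delta\gtrsim m^{-\gamma}$. Draw all $K$ sources independently from $\pi_0$.

By Lemma 7, either $R\ge\Delta L/16\gtrsim Lm^{-\gamma}$, or $\mathbb P(N_k>m)\ge1/2$ for every $k\ge2$. In the latter case, Lemma 5 gives estimates of $(K-1)M_1$ independent signs, each with correlation at least $1/4$.

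Condition on all second arrays, which fixes the pooled distributions, and apply Lemma 4. Averaging over the second arrays and using Jensen's inequality gives

$$R\ge(K-1)M_1/32\ge cKm^\lambda.$$

*The case $s\ge1/2$.* Take the pair of Lemma 6(a), and draw sources $2,\dots,K$ from $\pi_0$. Give source 1 flat arrays and an anchor chosen so that $I_1=I_0+\Delta$. By Lemma 7 and (1), either $R\ge\Delta L/16$ or $R\ge(K-1)\Delta m/2$. Both bounds have order $\sqrt{KL}$. ∎

### E. Proof of Theorem 3

#### 1) Achievability

Since $K$ is fixed, we may assume $n\ge K$. By Lemma 2, the bettors lose $\lesssim n^{1/(1+2s)}$ in an epoch. The terms $20\omega$ in (6) sum to $\lesssim\sqrt n\le n^\rho$. It remains to bound $n\varepsilon_0$ and the sum of the bonuses $h$, on the event of Lemma 1.

*The case $s\ge1/4$.* Lemma 1(b) gives $\Gamma\le43/\sqrt b\le11\omega$, so we can take $\varepsilon_0=0$. It also gives $V/b\lesssim b^{-3/2}$, whence $h\lesssim n^\rho/b$. The bonuses sum to $\lesssim n^\rho$.

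*The case $s<1/4$.* Put $x=V/b$ and $y=2s/(1+2s)$. By Lemma 1(b), $h>0$ requires

$$q^2/n<12\sqrt q\,b^{-1-2s},$$

which implies $b\le n^{1/(1+2s)}$. As $h\le2$, the bonuses sum to $\lesssim n^{1/(1+2s)}$.

Next, $I-U\le\Gamma-h$, and $\Gamma\le\min\{2,Cx^y\}$ by Lemma 1(c). There are three possibilities.

- If $x\le q^2/n$, then $\Gamma\lesssim n^{-y}$.
- If $h=2$, then $\Gamma-h\le0$.
- Otherwise, $\Gamma-h\le Cx^y-n^\rho x^{2/3}$. This is positive only if $x^{2/3-y}<Cn^{-\rho}$. It is then at most $Cn^{-\rho y/(2/3-y)}=Cn^{-3\rho s/(1-s)}$.

So we can take $\varepsilon_0$ with

$$n\varepsilon_0\lesssim n^{1/(1+2s)}+n^{1-3\rho s/(1-s)}.$$

In both cases $r(n)\lesssim n^{\theta_\rho(s)}$. The argument in (7), with $\Psi(n)=n^{\theta_\rho(s)}$, completes the proof.

#### 2) Converse

The profile $\theta$ is nonincreasing, and $\theta\ge\theta^*$ by Theorem 2. Put $\rho=\theta(1/d)\ge1/2$.

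If $\rho\ge2/3$, then $\theta\ge\theta_{2/3}$, because $1-2s/(1-s)\le1/(1+2s)$. Suppose therefore that $\rho<2/3$. Fix $s<1/4$ in $(0,1/d]$, and let $g=3s/(1+2s)$. Since $g/(1-g)=3s/(1-s)$, we must show that

$$\theta(s)\ge1-\frac{\rho g}{1-g}.\tag{8}$$

If $\rho\ge1-g$, the right side is at most $1-g\le\rho\le\theta(s)$.

Otherwise choose $\kappa$ with $\rho/(1-g)<\kappa<1$, and let $m=\lceil L^\kappa\rceil$. Take the hidden pair of Lemma 6(c), which has $\Delta\gtrsim m^{-g}$. Draw sources $2,\dots,K$ from $\pi_0$. Give source 1 flat arrays and information $I_0+\Delta$.

All arrays in these instances are flat, so the instances lie in $\mathcal M_K(1/d)$, and source 2 has gap exactly $\Delta$. If $\mathbb P(N_2>m)\ge1/2$, then (1) gives an average excess of at least

$$\Delta m/2\gtrsim L^{\kappa(1-g)}.$$

Since $\kappa(1-g)>\rho$, this is impossible for large $L$. Lemma 7 then yields an instance of $\mathcal M_K(s)$ with excess at least $\Delta L/16\gtrsim L^{1-\kappa g}$. Letting $\kappa\downarrow\rho/(1-g)$ proves (8). ∎

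### F. Proof of the corollaries

*Corollary 1.* The first statement in (a) follows from Theorem 2. The second follows from Lemma 4 and $N_k\le\tau/K+1$.

When a best source is revealed, the minimax exponent is $1/(1+2s)$. The upper bound is the case $K=1$, and the lower bound was proved with identical sources. Thus (b) amounts to the inequality $1-\nu(1-\kappa)\le1/(1+2s)$. Substituting $\nu$ gives the stated condition. ∎

*Corollary 2.* For $d\le2$ we have $\theta^*(1/d)=1/2$, which forces $\rho=1/2$ in Theorem 3. The equality $\theta_{1/2}(s)=\theta^*(s)$ always holds for $s\ge1/4$. For $s<1/4$ it holds exactly when

$$\frac{3s}{2(1-s)}\ge\frac{2s}{1+2s},$$

that is, when $s\ge1/10$. This proves (a).

For (b), use the instances from the converse of Theorem 3, with any $\kappa\in(0,1)$. Since $g<1/2$, the hypothesis gives $\mathbb EN_2\le m^{2g}L^{o(1)}<m/2$ for large $L$. Markov's inequality and Lemma 7 give $\theta(s)\ge1-\kappa g$. Now let $\kappa\downarrow0$. ∎

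### G. Technical lemmas

When an instance is random, probabilities and expectations include its randomness.

**Lemma 4 (Information inequality).** Consider any level-$\alpha$ test.

(a) If $L\ge7$, then $\mathbb P(\tau\le L/2)\le1/8$ on every instance.

(b) Let the instance depend on independent uniform signs $\xi_1,\dots,\xi_J$, where $J\ge0$, in such a way that the pooled distributions do not depend on $\xi$. If $\mathbb E\tau<\infty$, then for any $F_\tau$-measurable $\hat\xi_i\in[-1,1]$,

$$\mathbb E\sum_kI_kN_k\ge L+\frac12\sum_{i\le J}\big(\mathbb E\,\xi_i\hat\xi_i\big)^2.$$

*Proof.* Let $\mathbb P_0$ be the law under the null instance $(\mu_k,\mu_k)_{k\le K}$. The likelihood ratio of one pair against $\mathbb P_0$ is $e_{\eta_k}\le4$. Hence $\mathbb P(\tau\le L/2)\le4^{L/2}e^{-L}\le1/8$, which is (a).

For (b), restrict all laws to $F_\tau$, and let $\bar{\mathbb P}$ be the average of the laws $\mathbb P_\xi$. Wald's identity and the chain rule give

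$$\mathbb E\sum_kI_kN_k=\mathbb E\,\mathrm{KL}(\mathbb P_\xi\|\mathbb P_0)=\mathrm{KL}(\bar{\mathbb P}\|\mathbb P_0)+\mathrm{MI}(\xi;F_\tau),$$

where MI is mutual information. The event $\{\tau<\infty\}$ has probability one under $\bar{\mathbb P}$ and at most $\alpha$ under $\mathbb P_0$. So the first term is at least $L$.

By independence of the signs, $\mathrm{MI}(\xi;F_\tau)\ge\sum_i\mathrm{MI}(\xi_i;F_\tau)$. By the Pinsker and Cauchy–Schwarz inequalities,

$$\mathrm{MI}(\xi_i;F_\tau)\ge\tfrac12\,\mathbb E\big[\mathbb E[\xi_i\mid F_\tau]^2\big]\ge\tfrac12\big(\mathbb E\,\xi_i\hat\xi_i\big)^2.\qquad∎$$

**The sources used in the lower bounds.** Each consists of an anchor and two arrays.

- The *anchor* consists of the corners $(0,\dots,0)$ and $(1,\dots,1)$. Each has pooled mass $1/4$, and their witness values are $-u$ and $u$, where $u\in[\frac18,\frac14]$. Unless stated otherwise, $u=1/8$.
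- An *array* has $M$ cells, with weights $w_i>0$ and amplitudes $|a_i|\le M^{-s}/36$. Cell $i$ consists of two points $x_i^+$ and $x_i^-$. Each has pooled mass $w_i/(8\sum_lw_l)$, and the witness is $\pm a_i$ at $x_i^\pm$. The array is *flat* if all $a_i=0$.

The two arrays lie on grids in $[\frac13,\frac49]^d$ and $[\frac59,\frac23]^d$, with spacing at least $(2M)^{-1/d}/9$, and may have different sizes $M$.

Since $\int\eta\,d\mu=0$, this defines a source. To see that it is $s$-smooth, compare witness values in three situations:

- Within an array, they differ by at most $M^{-s}/18$, which is at most the $\beta$-th power of the spacing.
- Between arrays, they differ by at most $1/18$, at distance at least $1/9$.
- Between an array and the anchor, they differ by at most $1/4+1/36$, at distance at least $1/3$.

The two corners also satisfy the Hölder bound. McShane's extension, clipped to $[-\frac12,\frac12]$, gives a version on the whole cube. If both arrays are flat, the source is $(1/d)$-smooth.

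The information of the source is

$$I=\tfrac12\phi(u)+\tfrac14(A_1+A_2)\ge\tfrac1{128},\qquad A=\frac{\sum_iw_i\phi(a_i)}{\sum_iw_i}\ \text{ for each array}.\tag{9}$$

Below, $m\ge m_0(d,s)$ with $m_0$ sufficiently large. A *learning array for $m$* has $M_1=\lfloor c_1m^{1/(1+2s)}\rfloor$ cells of equal weight, where $c_1=1/(32\cdot36^2)$. Its amplitudes are $a_i=\xi_iM_1^{-s}/36$, with independent uniform signs $\xi_i$.

**Lemma 5 (Decoding the signs).** Suppose a source contains a learning array for $m$. Let $\mathcal E\in F_\tau$ be an event of probability at least $1/2$ on which the first $m$ pairs of that source have been observed. Then there are $F_\tau$-measurable $\hat\xi_i\in[-1,1]$ with $\mathbb E\,\xi_i\hat\xi_i\ge1/4$.

*Proof.* Draw the first $m$ pairs in advance, and let

$$S_i=\sum_{l\le m}\big(\mathbf 1\{X_l=x_i^+\}-\mathbf 1\{X_l=x_i^-\}\big).$$

Given the source, $S_i$ has mean $ma_i/(4M_1)$ and variance at most $m/(4M_1)$. By Chebyshev's inequality,

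$$\mathbb P(\xi_iS_i\le0)\le4\cdot36^2M_1^{1+2s}/m\le1/8.$$

So $\hat\xi_i=\mathrm{sign}(S_i)\mathbf 1_{\mathcal E}$ satisfies $\mathbb E\,\xi_i\hat\xi_i\ge\frac12-\frac28$. ∎

Call two priors $\pi_0,\pi_1$ on sources an *$(m,\Delta)$-hidden pair* if:

- the induced laws of $m$ pairs are within total variation $1/8$; and
- for some $I_0$, we have $I\le I_0$ under $\pi_0$ and $I\ge I_0+2\Delta$ under $\pi_1$.

**Lemma 6 (Hiding information).** There are $(m,\Delta)$-hidden pairs of $s$-smooth sources, with $\Delta\to0$ as $m\to\infty$, of each of the following kinds.

(a) $\Delta=cm^{-1/2}$, with all arrays flat.

(b) $\Delta\gtrsim m^{-2s}$.

(c) For $s<1/4$, $\Delta\gtrsim m^{-3s/(1+2s)}$, with all arrays flat under $\pi_0$.

In (a) and (c), $I=I_0$ under $\pi_0$. In every case the first array is flat. It may be replaced under both priors by an independent learning array, without changing $\Delta$.

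*Proof.* Under both $P$ and $Q$, the anchor and the two arrays have masses $\frac12,\frac14,\frac14$. Our two priors differ in only one of these components. By data processing, it suffices to compare $m$ draws from each of $P$ and $Q$ conditioned on that component. Together with (9), this also proves the last assertion.

*(a)* Take $u=\frac18$ under $\pi_0$ and $u=\frac18+\frac1{20\sqrt m}$ under $\pi_1$. The $2m$ binary observations have relative entropy less than $1/100$, so Pinsker's inequality gives the total variation bound. Since $\phi'(1/8)\ge1/4$, the information differs by at least $1/(160\sqrt m)$.

*Poissonization for (b) and (c).* The second array has $M$ independent random cells, always with $\sum_iw_i\ge4m$. Put $a=M^{-s}/36$. A cell is either *inactive*, with amplitude $0$, or *active*, with amplitude $\pm a$ and a fair sign.

Within the array, a draw from $P$ is $x_i^\sigma$ and a draw from $Q$ is $x_i^{-\sigma}$, where $(i,\sigma)$ has probability proportional to $w_i(1+\sigma a_i)$. Consider the experiment in which cell $i$ reveals a $\mathrm{Poisson}(w_i)$ number of signs with mean $a_i$. With probability $1-o(1)$, at least $2m$ signs are revealed in total. Taken in random order, they simulate the required draws. It is therefore enough to show that the two Poisson experiments are within total variation $o(1)$.

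Let $S_N^1$ and $S_N^0$ be the laws of $N$ signs from an active and an inactive cell. They agree for $N\le1$, and

$$\chi^2(S_N^1\|S_N^0)=\frac{(1+a^2)^N+(1-a^2)^N}2-1\le2^Na^4.\tag{10}$$

At the end of each construction, we condition the priors on events of probability $1-o(1)$. This changes total variation by $o(1)$.

*(b)* Let $\ell=\lceil\log m\rceil$, $M=80m(1+\ell^2)$ and $p=4m/M$. Each cell receives a uniform type $j\in\{-\ell,\dots,\ell\}$ and the weight $w(j)=p(1+j^2)\le1/20$. It is active with probability $\frac12+z_j$ under $\pi_1$ and $\frac12-z_j$ under $\pi_0$, where

$$z_j=\frac{(-1)^j\binom{2\ell}{\ell+j}}{2\binom{2\ell}{\ell}(1+j^2)^2}\in\Big[-\frac12,\frac12\Big].$$

The $2\ell$-th finite difference annihilates polynomials of degree less than $2\ell$, so

$$\sum_jz_j\,w(j)^i=0\qquad(2\le i\le\ell+1).\tag{11}$$

Next, evaluate the partial fraction identity

$$\sum_j\frac{(-1)^j\binom{2\ell}{\ell+j}}{x-j}=\frac{(2\ell)!}{x\prod_{j=1}^\ell(j^2-x^2)}$$

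at $x=\sqrt{-1}$. This gives

$$\sum_jz_j(1+j^2)=\frac12\prod_{j=1}^\ell\frac{j^2}{1+j^2}\ge\frac\pi{2\sinh\pi}>\frac18.\tag{12}$$

The two laws of one cell's observations differ by $\frac2{2\ell+1}\sum_jz_jF(w(j))$, where

$$F(w)=e^{-w}\sum_{N\ge2}\frac{w^N}{N!}\,(S_N^1-S_N^0).$$

This power series has no constant or linear term, and its coefficient of $w^i$ has $\ell^1$ norm at most $2\cdot2^i/i!$. By (11), the difference has norm at most $10^{-\ell}$. The total variation over all cells is at most $M10^{-\ell}=o(1)$.

Let $\bar w\in[1,1+\ell^2]$ be the mean of $1+j^2$. By (12), the mean of $(1+j^2)\mathbf 1\{\text{active}\}$ is at least $\bar w/2+1/(24\ell)$ under $\pi_1$ and at most $\bar w/2-1/(24\ell)$ under $\pi_0$. By Hoeffding's inequality, the averages of these two quantities over the cells are within $m^{-1/3}$ of their means with probability $1-o(1)$.

On this event, the active share of the weight is at most $\frac12$ under $\pi_0$ and at least $\frac12+c\ell^{-3}$ under $\pi_1$. By (9), we may take $\Delta=c\ell^{-3}a^2\gtrsim m^{-2s}$.

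*(c)* Let $M=\lceil m^{3/(2+4s)}\log m\rceil$ and $p=4m/M$, so that $p\to0$. With probability $p$, a cell is *heavy*: it has weight $1$ and is inactive. Otherwise it is *light*: it has weight $p$, and is inactive under $\pi_0$ and active under $\pi_1$.

Under either prior, a cell reveals exactly $N$ signs with probability at least $p/(eN!)$. It is light and reveals $N$ signs with probability at most $p^N/N!$. By (10), the $\chi^2$ divergence for one cell is at most

$$\sum_{N\ge2}\frac{(p^N/N!)^2}{p/(eN!)}\,2^Na^4\le Cp^3a^4.$$

Since $Mp^3a^4\le Cm^3M^{-2-4s}\to0$, the product laws are within total variation $o(1)$.

With probability $1-o(1)$, there are at most $8m$ heavy cells. The light cells then carry at least a fifth of the weight. By (9), we may take

$$\Delta=a^2/40\gtrsim m^{-3s/(1+2s)}.\qquad∎$$

**Lemma 7 (Forced exploration).** Let $L\ge7$ and $m\le L/4$, and let $\pi_0,\pi_1$ be an $(m,\Delta)$-hidden pair. Draw the sources independently, with sources $2,\dots,K$ from $\pi_0$ and with $I_1\le I_0+\Delta$. Suppose a level-$\alpha$ test has $\mathbb P(N_k>m)<1/2$ for some $k\ge2$. Then its excess is at least $\Delta L/16$ on some instance obtained by drawing source $k$ from $\pi_1$ instead.

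*Proof.* Whether $N_k>m$ is determined by the first $m$ pairs of source $k$, the data of the other sources, and the test's randomness. After the change of prior, therefore, $\mathbb P(N_k\le m)\ge3/8$.

By Lemma 4(a), $\mathbb P(\tau>L/2)\ge7/8$. So with probability at least $1/4$, the test spends at least $L/4$ slots on sources other than $k$. Each of those sources now has gap at least $\Delta$. By (1), the average excess is at least $\Delta L/16$. ∎
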